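\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pb}{\mathcal{P}}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\sumv}{sum}
\DeclareMathOperator{\poly}{poly}

\title{\bf Additive approximations for subsidy minimization\\with any number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items can always be divided without envy if the agents also receive subsidies. Caragiannis and Ioannidis asked how well the minimum total subsidy can be approximated for $n$ agents with non-negative additive valuations. They write the additive error as $\rho$ times the total value of all agents for all items. They gave an approximation scheme for constant $n$. For general $n$, they showed that $\rho=n-1$ is achievable and that $\rho=3\cdot10^{-4}$ is NP-hard.

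We nearly close this gap. For any number of agents, we achieve $\rho=\epsilon n$ in time $(1/\epsilon)^{\bigO(1/\epsilon)}$ times a fixed polynomial, which gives $\rho=\bigO(n\log\log n/\log n)$ in polynomial time. For every constant $\gamma>0$, we show that $\rho=n^{1-\gamma}$ is NP-hard and that, under the Satisfiability Hypothesis of Stearns and Hunt, $\rho=n/(\log n)^{1+\gamma}$ is impossible in polynomial time. If the error is instead measured against the largest total value of a single agent, then $2n/3$ is achievable and $(1/2-\gamma)n$ is NP-hard. On instances that have an envy-free allocation, the constant $1/2$ is tight.
\end{abstract}

\section{Introduction}
A division of items is \emph{envy-free} if every agent likes her own share at least as much as any other. With indivisible items, such a division may not exist. Money repairs this: some allocation is always \emph{envy-freeable}, meaning that suitable payments to the agents remove all envy. Whoever funds these \emph{subsidies} would like to choose the allocation that costs the least.

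Caragiannis and Ioannidis~\cite{CI} introduced this optimization problem under the name SMEF (Subsidy Minimization for Envy-Freeness). There are $n$ agents with non-negative additive valuations for $m$ items. It is NP-hard to decide whether the optimum $\chi$ is zero, so the error of an algorithm is measured additively. Let $\sumv v$ and $\max v$ be the sum and the maximum of the agents' values for the set of all items. An algorithm has \emph{guarantee} $\rho$ if its allocation needs subsidies of at most $\chi+\rho\cdot\sumv v$.

For constant $n$, the algorithm of~\cite{CI} has error $\epsilon\max v$ and takes time $\bigO((m/\epsilon)^{n^2+2})$. For general $n$, the same paper gives the guarantee $n-1$ and proves that the guarantee $3\cdot10^{-4}$ is NP-hard. It poses the gap between these two bounds as its main open problem.

We improve both bounds. On the positive side, we give an approximation scheme for any number of agents. For $\epsilon\in(0,1/2]$, it has guarantee $\epsilon n$, and its running time is
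\[
(1/\epsilon)^{\bigO(\min\{1/\epsilon,\,n^2\})}
\]
times a fixed polynomial in the input length (Theorem~\ref{thm:scheme}). This gives the polynomial-time guarantee $\bigO(n\log\log n/\log n)$. For constant $n$, it also gives error $\epsilon\max v$ in a running time whose degree in $m$ no longer depends on $n$. The main step is to show that $\bigO(1/\epsilon)$ numbers describe an optimal allocation well enough to reproduce its cost within this error, although there are $n(n-1)$ envy constraints.

On the negative side, we prove that the guarantee $n^{1-\gamma}$ is NP-hard for every constant $\gamma>0$. Under the Satisfiability Hypothesis (SH, stated in Section~\ref{sec:prelim}), even $n/(\log n)^{1+\gamma}$ is out of reach (Theorem~\ref{thm:hard}). Hence, assuming SH, the guarantee $n/(\log n)^a$ is achievable in polynomial time for every $a<1$ and for no $a>1$.

Caragiannis and Ioannidis also consider the benchmark $\max v$, for which their bounds on the error are $(n-1)\max v$ and $0.01\max v$. We replace these by $\frac23n\max v$ and $(\frac12-\gamma)n\max v$. The hardness holds already on instances with $\chi=0$, where we match it with an error of $\frac12(n-1)\max v$ (Theorems~\ref{thm:max} and~\ref{thm:hard}).

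\subsection{Related work}
The model is due to Halpern and Shah~\cite{HS}, who characterized the envy-freeable allocations. Brustle et al.~\cite{BDNSV} proved that one unit per agent suffices when no item is worth more than one unit to anybody. Lu et al.~\cite{LMS} extended this to mixtures of goods and chores, and bounds for non-additive valuations appear in~\cite{KMSTY,DS}. These results bound the subsidy in the worst case, without comparing it to the optimum of the given instance.

The complexity of minimizing subsidies has been studied for graph orientations~\cite{LSSX} and for house allocation~\cite{DLWZ}. Bredereck et al.~\cite{BDIJP} give exact parameterized algorithms for a model with budgeted transfers between the agents. For SMEF itself, we know of no earlier improvement on the bounds of~\cite{CI}.

Several of our tools come from earlier work. From~\cite{CI} we take the plan of computing representative allocations by dynamic programming and then redistributing their bundles. Treating large items combinatorially and small ones by linear programming is familiar from scheduling~\cite{JP}, and we round basic solutions as Lenstra et al.~\cite{LST} do. The exchange argument in Claim~\ref{cl:move} is of the kind used for multi-item auctions by Demange et al.~\cite{DGS}. Section~\ref{sec:max} uses the algorithm of~\cite{BDNSV} with a refined analysis. The satisfiability gadget in our reduction follows those for graph balancing and max-min allocation~\cite{EKS,CCK}.

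\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:scheme} contains the approximation scheme, and Section~\ref{sec:max} the algorithm for the benchmark $\max v$. The lower bounds are proved in Section~\ref{sec:hard}. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
An instance has agents $[n]=\{1,\dots,n\}$, a set $M$ of $m$ items, and a rational value $v_i(g)\geq0$ for every agent $i$ and item $g$. For a bundle $B\subseteq M$, let $v_i(B)=\sum_{g\in B}v_i(g)$, and call $w(B)=\sum_iv_i(B)$ the \emph{weight} of $B$. Thus, $\sumv v=w(M)$ and $\max v=\max_iv_i(M)$. We assume $n\geq2$ and $\sumv v>0$, since all other instances are trivial. Logarithms are binary, and $\poly$ stands for a polynomial in the input length whose degree is an absolute constant.

An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions $M$ into possibly empty bundles. Its \emph{social welfare} is $\SW(X)=\sum_iv_i(X_i)$. Given payments $\pi\in\R^n_{\geq0}$, the pair $(X,\pi)$ is \emph{envy-free} if
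\begin{equation}\label{eq:ef}
v_i(X_i)+\pi_i\geq v_i(X_j)+\pi_j\qquad\text{for all }i,j\in[n].
\end{equation}
If such payments exist, $X$ is \emph{envy-freeable}. The subsidies that $X$ \emph{needs} are then the minimum of $\sum_i\pi_i$ subject to~\eqref{eq:ef} and $\pi\geq0$, which is a linear program. SMEF asks for an allocation that needs the least subsidies, and $\chi$ denotes that amount. As values are non-negative, every envy-free pair satisfies
\begin{equation}\label{eq:floor}
v_i(X_i)+\pi_i\geq\max_j\pi_j\qquad\text{for all }i\in[n].
\end{equation}

A \emph{best redistribution} of $n$ bundles gives one of them to each agent so that the social welfare is maximized. It can be found by computing a maximum-weight matching.

\begin{theorem}[Halpern and Shah~\cite{HS}]\label{thm:hs}
An allocation is envy-freeable if and only if it is a best redistribution of its bundles.
\end{theorem}

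Two of our lower bounds assume the \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH}, in the following form (see~\cite[Lemma~2.1]{MIT}). Let the \emph{size} $S$ of a formula be its number of variables plus its number of clauses. SH states that, for every constant $\gamma\in(0,1)$, no deterministic algorithm solves 3SAT in time $2^{\bigO(S^{1-\gamma})}$. We do not use the stronger Exponential Time Hypothesis, whose recently reported refutation is discussed in~\cite{MIT}.

\section{An approximation scheme}\label{sec:scheme}
The algorithm of~\cite{CI} records the value of every agent for every bundle. To get by with fewer numbers, we would like to forget the small values. The difficulty is that a payment to one agent forces payments to the agents who would envy her, so small errors can add up along long chains of agents.

We will show that errors in small values do not add up, provided that these values stay small and the bundles are redistributed. It is therefore enough to reproduce the few large values accurately and to keep all the others small. A single number can keep many values small at once, namely the value of an agent for the union of many bundles. We put the bundles in a row and use only unions of consecutive bundles, so that the right unions are cheap to guess.

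We now give the details. Let $\epsilon\in(0,1/2]$ and set
\[
k=\lceil13/\epsilon\rceil,\qquad h=\min\{2k,n\},\qquad \ell=\min\{4k,n^2\}.
\]
Scale the valuations so that $\sumv v=k$. Let $L=\{i:v_i(M)>1\}$, and note that $|L|<k$.

An \emph{arrangement} of a set of items is a partition $X=(X_1,\dots,X_h)$ of it into $h$ possibly empty bundles. The positions $1,\dots,h$ are not tied to particular agents. For $I\subseteq[h]$, write $X_I=\bigcup_{j\in I}X_j$. A \emph{probe} is a pair $(i,I)$, where $i\in L$ and $I$ is a non-empty interval of $[h]$. Its \emph{reading} on $X$ is $v_i(X_I)$. For a set $\Pb$ of probes, two arrangements are \emph{$\Pb$-close} if the readings of each probe in $\Pb$ on them differ by at most $1/k$.

The algorithm has three steps.
\begin{itemize}
\item For every set $\Pb$ of at most $\ell$ probes, compute the list of arrangements given by Lemma~\ref{lem:list} below.
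\item Add $n-h$ empty bundles to each listed arrangement. Compute a best redistribution of the $n$ bundles and the subsidies that it needs.
\item Output the cheapest allocation found.
\end{itemize}

\begin{lemma}\label{lem:list}
Given a set $\Pb$ of at most $\ell$ probes, one can compute in time $k^{\bigO(\ell)}\poly$ a list of $k^{\bigO(\ell)}$ arrangements of $M$ such that every arrangement of $M$ is $\Pb$-close to one in the list.
\end{lemma}

\begin{proof}
Call an item \emph{coarse} if its weight exceeds $1/(16k^2)$, and \emph{fine} otherwise. We arrange the two kinds separately.

There are at most $16k^3$ coarse items. Round their values down to multiples of $1/(64k^4)$. This lowers any reading by at most $1/(4k)$. The \emph{signature} of an arrangement of some coarse items is the vector of its rounded readings for the probes in $\Pb$. Readings are at most $k$, so there are at most $(64k^5+1)^\ell$ signatures.

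Process the coarse items in order, storing one arrangement of the items seen so far for each attainable signature. Signatures are additive, so the next table is obtained by trying the next item in each of the $h$ bundles of each stored arrangement. At the end, every arrangement of the coarse items has the same signature as a stored one. Their true readings then differ by at most $1/(4k)$.

For the fine items, go through all vectors $z\in\{0,\frac1{4k},\frac2{4k},\dots,k\}^{\Pb}$; there are at most $(4k^2+1)^\ell$ of them. For each, consider the polytope of all $x\geq0$ with
\begin{align*}
\sum_{j\in[h]}x_{gj}&=1&&\text{for every fine item }g,\\
z_{i,I}\leq\sum_{g\text{ fine}}\sum_{j\in I}v_i(g)x_{gj}&\leq z_{i,I}+\frac1{4k}&&\text{for every }(i,I)\in\Pb.
\end{align*}
If it is non-empty, compute a vertex $x$. With $m'$ fine items, the displayed constraints have rank at most $m'+\ell$, so $x$ has at most $m'+\ell$ positive coordinates. Every item accounts for at least one of them. Hence, at most $\ell$ items are split between bundles.

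Put each fine item $g$ in a bundle $j$ with $x_{gj}>0$, and store the resulting arrangement. This rounding changes any reading by at most $\ell/(16k^2)\leq1/(4k)$. Every arrangement of the fine items lies in the polytope of some $z$. Its readings are therefore within $2/(4k)$ of those of a stored arrangement.

The list consists of the bundle-by-bundle unions of a stored coarse arrangement and a stored fine arrangement. The two errors sum to at most $3/(4k)$.
\end{proof}

The next lemma is the heart of the analysis. It turns a weak form of envy-freeness into exact envy-freeness. In its conclusion, the errors $\eta_i$ of all agents add up in each payment, but the threshold $c$ is counted only three times.

\begin{lemma}\label{lem:stable}
Let $X$ be an allocation, let $\pi\in\R^n_{\geq0}$, and let $P=\max_j\pi_j$. Let $c,\eta_1,\dots,\eta_n\geq0$ and $H=\sum_i\eta_i$. Suppose that, for all $i,j\in[n]$,
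\begin{itemize}
\item[(a)] $v_i(X_i)+\pi_i\geq P-c$, and
\item[(b)] if $v_i(X_j)>c$, then $v_i(X_j)+\pi_j\leq v_i(X_i)+\pi_i+\eta_i$.
\end{itemize}
Then every best redistribution of the bundles of $X$ needs subsidies of at most $\sum_j\pi_j+n(3c+2H)$.
\end{lemma}

\begin{proof}
Fix a best redistribution, in which agent $i$ gets $X_{\sigma(i)}$. We attach payments to bundles and, for now, allow them to be negative. Given $p\in\R^n$, say that agent $i$ \emph{demands} $j$ if $j$ maximizes $v_i(X_j)+p_j$. Let $\E$ be the set of vectors $p$ at which every agent $i$ demands $\sigma(i)$. This set is closed, and it is non-empty by Theorem~\ref{thm:hs}. It is invariant under adding the same number to all coordinates.

\begin{claim}\label{cl:move}
Let $p\in\E$ and $T\subseteq[n]$, and suppose that no agent $i\in T$ demands any $j\notin T$. Then, for all sufficiently small $\theta>0$, lowering the coordinates in $T$ by $\theta$ gives a vector in $\E$. So does raising the coordinates outside $T$ by $\theta$.
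\end{claim}

\begin{proof}
The assumption gives $\sigma(T)\subseteq T$ and hence $\sigma(T)=T$. Each agent in $T$ strictly prefers her assigned bundle to all bundles outside $T$, and still does after a small decrease on $T$. Each agent outside $T$ is assigned a bundle whose payment does not change, while no payment increases. This proves the first statement. The second vector differs from the first by $\theta$ in every coordinate.
\end{proof}

For $p\in\R^n$, write $d=p-\pi$. If $i$ demands $j$, then $v_i(X_j)+p_j\geq v_i(X_i)+p_i$. Together with (b), this shows that
\begin{equation}\label{eq:step}
\text{if $i$ demands $j$ and $v_i(X_j)>c$, then }d_j\geq d_i-\eta_i.
\end{equation}

We first show that the compact set
\[
\E'=\{p\in\E:\ \pi_j-c-H\leq p_j\leq P\text{ for all }j\}
\]
is non-empty. Let $p$ maximize $\sum_jp_j$ over the vectors of $\E$ with all coordinates at most $P$. A maximizer exists because this set is non-empty, closed, and bounded from above. We have $\max_jp_j=P$, as otherwise all coordinates could be raised.

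Take any $\tau$ with $\min_jd_j\leq\tau<-c$, and let $T=\{j:d_j>\tau\}$. The complement of $T$ is non-empty, and $p_j<P-c$ on it. By the choice of $p$ and Claim~\ref{cl:move}, some $i\in T$ demands some $j\notin T$. Then $v_i(X_j)+p_j\geq P$, since some bundle carries payment $P$. Hence, $v_i(X_j)>c$, and~\eqref{eq:step} gives
\[
d_i-\eta_i\leq d_j\leq\tau<d_i.
\]
So the intervals $[d_i-\eta_i,d_i)$, whose lengths sum to $H$, cover all such $\tau$. It follows that $\min_jd_j\geq-c-H$, that is, $p\in\E'$.

Now let $p$ instead minimize $\sum_jp_j$ over $\E'$, and again write $d=p-\pi$. Take any $\tau$ with $2c\leq\tau<\max_jd_j$, and let $T=\{j:d_j>\tau\}$. This set is non-empty, and the lower bounds that define $\E'$ are strict on it. By the choice of $p$ and Claim~\ref{cl:move}, some $i\in T$ demands some $j\notin T$. Using (a), we get
\[
v_i(X_j)+P\ \geq\ v_i(X_j)+p_j\ \geq\ v_i(X_i)+\pi_i+d_i\ >\ (P-c)+2c.
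\]
Hence, $v_i(X_j)>c$, and~\eqref{eq:step} again gives $\tau\in[d_i-\eta_i,d_i)$. The same covering argument yields $\max_jd_j\leq2c+H$.

Finally, pay $p_j+c+H$ to the agent who gets $X_j$. These payments remove all envy, and the one attached to $X_j$ lies between $\pi_j\geq0$ and $\pi_j+3c+2H$.
\end{proof}

It remains to show that few probes suffice to enforce conditions (a) and (b).

\begin{lemma}\label{lem:guarantee}
In the scaled instance, the output of the algorithm needs subsidies of at most $\chi+13n$.
\end{lemma}

\begin{proof}
Let $(O,\pi)$ be envy-free with $\sum_j\pi_j=\chi$, and let $P=\max_j\pi_j$.

We first reduce the number of non-empty bundles. Call agent $j$ \emph{minor} if $j\notin L$ and $w(O_j)\leq1$. While two minor agents hold non-empty bundles of weight at most $1$ each, give both bundles to one of them. Let $Y$ be the resulting allocation. Then $w(Y_j)\leq2$ if $j$ is minor, and $Y_j=O_j$ otherwise.

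With at most one exception, an agent $j$ with $Y_j\neq\emptyset$ belongs to $L$ or has $w(Y_j)>1$. Each of these two conditions holds for at most $k-1$ agents. So at most $h$ agents are in $L$ or hold a non-empty bundle. For the analysis, name the agents so that all of these lie in $[h]$. Then $(Y_1,\dots,Y_h)$ is an arrangement of $M$.

Next, we choose the probes. For each $i\in L$, partition $[h]$ into as few intervals as possible subject to two requirements: $\{i\}$ is one of the intervals, and every interval $I$ with $|I|\geq2$ has $v_i(Y_I)\leq2$. The partition into singletons meets both. Let $\Pb$ contain the probe $(i,I)$ for each interval $I$ in the partition of each $i\in L$.

By minimality, any two adjacent intervals other than $\{i\}$ are together worth more than $2$ to agent $i$. Pair up adjacent intervals on each side of $\{i\}$. There are at most $v_i(M)/2$ pairs, and at most three intervals, including $\{i\}$, remain unpaired. Therefore,
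\[
|\Pb|\leq\sum_{i\in L}\bigl(v_i(M)+3\bigr)\leq4k.
\]
Also $|\Pb|\leq n^2$, so the algorithm considers $\Pb$. By Lemma~\ref{lem:list}, it lists an arrangement $X$ that is $\Pb$-close to $(Y_1,\dots,Y_h)$. Set $X_j=\emptyset$ for $j>h$.

We apply Lemma~\ref{lem:stable} to $X$ and $\pi$ with $c=3$, with $\eta_i=2/k$ for $i\in L$, and with $\eta_i=0$ otherwise. Then $H\leq2$ and $3c+2H\leq13$, so we only need to check (a) and (b).

If $i\notin L$, then~\eqref{eq:floor} gives $\pi_i\geq P-v_i(O_i)\geq P-1$, which implies (a). Condition (b) is vacuous, since $v_i(M)\leq1$.

If $i\in L$, then $Y_i=O_i$ and $(i,\{i\})\in\Pb$. Hence, $v_i(X_i)\geq v_i(O_i)-1/k$, and (a) follows from~\eqref{eq:floor}. For (b), suppose that $v_i(X_j)>3$. Then $j\leq h$; let $I$ be the interval that contains $j$ in the partition of agent $i$. We have $v_i(Y_I)\geq v_i(X_I)-1/k>2$, which forces $I=\{j\}$. Moreover, $w(Y_j)>2$, so $j$ is not minor and $Y_j=O_j$. Since $(O,\pi)$ is envy-free,
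\[
v_i(X_j)+\pi_j\leq v_i(O_j)+\pi_j+\frac1k\leq v_i(O_i)+\pi_i+\frac1k\leq v_i(X_i)+\pi_i+\frac2k.\qedhere
\]
\end{proof}

There are at most $kh^2\leq4k^3$ probes, and hence $k^{\bigO(\ell)}$ choices of $\Pb$. Each list takes time $k^{\bigO(\ell)}\poly$ to compute, and each of its members costs one matching computation and one linear program. The error in Lemma~\ref{lem:guarantee} is $13n=(13/k)\,n\sumv v\leq\epsilon n\sumv v$, and this bound is invariant under scaling. We have proved the following.

\begin{theorem}\label{thm:scheme}
Given $\epsilon\in(0,1/2]$ and an instance with any number $n$ of agents with non-negative additive valuations, the algorithm computes an allocation that is envy-freeable with subsidies of at most $\chi+\epsilon n\sumv v$. It runs in time $(1/\epsilon)^{\bigO(\min\{1/\epsilon,\,n^2\})}\poly$.
\end{theorem}

\begin{corollary}\label{cor:poly}
SMEF has a polynomial-time algorithm with guarantee $\bigO(n\log\log n/\log n)$. Also, for $\epsilon\in(0,1]$, subsidies of at most $\chi+\epsilon\max v$ can be achieved in time $(n/\epsilon)^{\bigO(n^2)}\poly$.
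\end{corollary}

\begin{proof}
For the first statement, take $\epsilon=\Theta(\log\log n/\log n)$, so that $(1/\epsilon)\log(1/\epsilon)=\bigO(\log n)$. For the second, use accuracy $\epsilon/n^2$ and the inequality $\sumv v\leq n\max v$.
\end{proof}

For constant $n$, the last bound improves on~\cite{CI} in its dependence on $m$, but it has a larger constant in the exponent of $1/\epsilon$.

\section{An algorithm for the benchmark $\max v$}\label{sec:max}
Let $t$ be the largest number such that some item is worth at least $t$ to two different agents. We compute two allocations and return the cheaper one. The first is good when $t$ is small, and the second when $t$ is large.

The first allocation $X$ is that of Brustle et al.~\cite{BDNSV}. Add worthless items until $n$ divides $m$. In each round $r=1,\dots,m/n$, compute a maximum-weight matching of all agents to the remaining items, and give agent $i$ her matched item $g_i^r$. The second allocation $Y$ gives each item to an agent who values it most, so it maximizes the social welfare.

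Brustle et al.\ bound each payment for $X$ by the highest value of an item. We need the same bound with the second-highest value.

\begin{lemma}\label{lem:second}
The allocation $X$ is envy-freeable with a payment of at most $t$ to each agent, and with subsidies of at most $(n-1)t$ in total.
\end{lemma}

\begin{proof}
By duality for bipartite matching, round $r$ has numbers $u_i^r\geq0$ and $p^r(g)\geq0$ with $u_i^r+p^r(g)\geq v_i(g)$ for all agents $i$ and remaining items $g$. Equality holds for matched pairs, and $p^r(g)=0$ for unmatched items. In particular, $u_i^r\geq v_i(g_j^{r+1})$ for all $i,j$ and $r<m/n$. Let $u_i=\sum_ru_i^r$ and $q_j=\sum_rp^r(g_j^r)$. Summing over the rounds gives, for all $i,j$,
\[
v_i(X_i)=u_i+q_i,\qquad v_i(X_j)\leq u_i+q_j,\qquad v_i(X_j)\leq u_i+v_i(g_j^1).
\]
The first and third relations, with $i=j$, show that $q_j\leq v_j(g_j^1)$.

Pay $\pi_j=\max\{t-q_j,0\}\leq t$ to agent $j$. Then $v_i(X_i)+\pi_i\geq u_i+t$. Consider $j\neq i$. If $q_j\leq t$, the second relation gives $v_i(X_j)+\pi_j\leq u_i+t$. If $q_j>t$, then $\pi_j=0$ and $v_j(g_j^1)>t$. The definition of $t$ gives $v_i(g_j^1)\leq t$, and the third relation yields the same bound. So $(X,\pi)$ is envy-free. Subtracting the smallest payment from all payments leaves a total of at most $(n-1)t$.
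\end{proof}

\begin{theorem}\label{thm:max}
For non-negative additive valuations, an allocation that is envy-freeable with subsidies of at most $\chi+\frac23n\max v$ can be computed in polynomial time. If $\chi=0$, it needs at most $\frac12(n-1)\max v$.
\end{theorem}

\begin{proof}
Let $(O,\pi)$ be optimal, and consider an item that two agents value at least $t$. One of them does not get it in $O$. Her own bundle is worth at most $\max v-t$ to her, so she is paid at least $2t-\max v$. If $\chi=0$, this gives $t\leq\frac12\max v$, and the second statement follows from Lemma~\ref{lem:second}.

In general, summing~\eqref{eq:floor} over the agents gives
\[
\chi\geq n(2t-\max v)-\SW(O)\geq n(2t-\max v)-\SW(Y).
\]
Since $v_i(Y_j)\leq v_j(Y_j)$ for all $i,j$, the payments $\max v-v_j(Y_j)$ remove all envy from $Y$. Their total is $n\max v-\SW(Y)\leq\chi+2n(\max v-t)$. So the error of the cheaper of $X$ and $Y$ is at most $n\min\{t,2(\max v-t)\}\leq\frac23n\max v$.
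\end{proof}

\section{Hardness of approximation}\label{sec:hard}
We now show that the preceding guarantees leave little room for improvement.

\begin{theorem}\label{thm:hard}
Let $\gamma\in(0,1/2)$ be a constant. The following hold even if the bound on the error is required only on instances with $\chi=0$.
\begin{itemize}
\item[(i)] It is NP-hard to approximate SMEF with additive error $n^{1-\gamma}\sumv v$.
\item[(ii)] Under SH, no deterministic polynomial-time algorithm has guarantee $n/(\log n)^{1+\gamma}$.
\item[(iii)] Under SH, no deterministic algorithm achieves guarantee $\epsilon n$, for every given $\epsilon\in(0,1/2]$, in time $2^{\bigO((1/\epsilon)^{1-\gamma})}\poly$.
\item[(iv)] It is NP-hard to approximate SMEF with additive error $(\frac12-\gamma)\,n\max v$.
\end{itemize}
\end{theorem}

All four parts use one reduction from 3SAT. An unsatisfiable formula leaves some agent of a gadget one unit short. A tree of gadgets adds up these shortfalls into one large payment. Agents who value nothing must all receive that payment too, and they contribute to neither benchmark.

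\subsection{The reduction}
Take a 3SAT formula of size $S$. Following Tovey~\cite{T}, replace the $r$ occurrences of each variable $x$ by new variables $x_1,\dots,x_r$. If $r\geq2$, add the clauses $\neg x_1\vee x_2,\dots,\neg x_r\vee x_1$. The resulting formula $\varphi$ has size $\bigO(S)$ and is satisfiable exactly when the original one is. Each of its clauses has at most three literals, and each literal occurs at most twice.

The \emph{gadget} has one agent for each of the two literals of every variable, and one agent for every clause. Let $s=\bigO(S)$ be the number of these agents. Its items, called \emph{tokens}, are the following.
\begin{itemize}
\item Each variable $x$ has a token, worth $2$ to the agents $x$ and $\neg x$.
\item Each literal $\lambda$ has two tokens, each worth $1$ to agent $\lambda$. For $r=1,2$, the $r$-th of them is also worth $1$ to the clause that contains the $r$-th occurrence of $\lambda$, if there is one.
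\end{itemize}
All other values are zero, so no agent values all tokens together above $4$. The \emph{target} $b_u$ of agent $u$ is $2$ if $u$ is a literal and $1$ if $u$ is a clause.

\begin{claim}\label{cl:gadget}
The tokens can be distributed so that every agent reaches her target if and only if $\varphi$ is satisfiable.
\end{claim}

\begin{proof}
Given a satisfying assignment, give each false literal her own two tokens, and each true literal the token of her variable. Give each token of a true literal to the clause that values it, or to that literal if no clause does. All targets are reached.

Conversely, suppose that all targets are reached. For each variable, choose one of its literals that does not hold the variable's token, and make that literal false. A false literal must hold both of her own tokens. Every clause holds a token of one of its literals, and that literal is therefore true.
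\end{proof}

The instance of SMEF has two integer parameters, a depth $D\geq1$ and a number of agents $n\geq n_0$, where $n_0=1+s+\dots+s^D$. Let $W=D+4$.
\begin{itemize}
\item There are $n_0$ agents who form a complete $s$-ary tree of depth $D$. The children of each internal node are the agents of a separate copy of the gadget, with its own tokens.
\item Each agent $u$ in the tree has an additional item, her \emph{anchor}, which she values at $W$. If she is not the root, she also values her parent's anchor at $W+b_u$.
\item The remaining $n-n_0$ agents are \emph{idle} and value nothing.
\end{itemize}
All values not specified are zero. Thus,
\begin{equation}\label{eq:size}
\max v\leq2W+6=2D+14\qquad\text{and}\qquad\sumv v\leq(2D+14)\,n_0.
\end{equation}

\subsection{Lower bound on subsidies for unsatisfiable formulas}
\begin{claim}\label{cl:no}
If $\varphi$ is unsatisfiable, then $\chi\geq(n-n_0)D$.
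\end{claim}

\begin{proof}
Let $(X,\pi)$ be envy-free. By~\eqref{eq:floor}, every idle agent is paid $\max_j\pi_j$. It suffices to show that this is at least $D$, so suppose that all payments are smaller.

We show by induction on the depth that every agent in the tree holds her own anchor. The root does, as she would otherwise need a payment of at least $W$. Suppose that the parent of $u$ holds her own anchor but $u$ does not. Then $u$ values her own bundle at most $4$ and her parent's bundle at least $W$. She needs a payment of at least $W-4=D$, a contradiction.

Now consider an internal node $y$. By Claim~\ref{cl:gadget}, some child $u$ of $y$ holds tokens worth at most $b_u-1$ to her. As $u$ does not envy $y$,
\[
W+b_u-1+\pi_u\geq W+b_u+\pi_y,
\]
so $\pi_u\geq\pi_y+1$. Following such children from the root, we reach a leaf who is paid at least $D$. This is again a contradiction.
\end{proof}

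\subsection{Upper bound on subsidies for satisfiable formulas}
\begin{claim}\label{cl:yes}
If $\varphi$ is satisfiable, then $\chi=0$.
\end{claim}

\begin{proof}
Give every agent in the tree her anchor, and distribute the tokens within each copy as in Claim~\ref{cl:gadget}. The root and the idle agents envy nobody. Any other agent $u$ values her own bundle at least $W+b_u$. She values her parent's bundle at exactly $W+b_u$, since it contains no token of her copy. Every remaining bundle is worth at most $4$ to her.
\end{proof}

\subsection{Choosing the parameters}
By Claims~\ref{cl:no} and~\ref{cl:yes}, an algorithm whose error is below $(n-n_0)D$ whenever $\chi=0$ decides satisfiability. We only have to check whether its output is envy-freeable with less than that amount.

For parts (i)--(iii) of Theorem~\ref{thm:hard}, take $D=1$ and $n\geq2n_0$. Then $n_0=\bigO(S)$, and~\eqref{eq:size} gives
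\[
(n-n_0)D\geq\frac n2\geq\frac{n}{32n_0}\sumv v.
\]
So any guarantee of at most $n/(33n_0)$ decides satisfiability.

For (i), let $n=(33n_0)^{\lceil1/\gamma\rceil}$. The instance has polynomial size, and $n^{1-\gamma}\leq n/(33n_0)$.

For (ii), let $n=2n_0+2^{\lceil(33n_0)^{1/(1+\gamma)}\rceil}$, so that $(\log n)^{1+\gamma}\geq33n_0$. Building the instance and running a polynomial-time algorithm on it takes time $2^{\bigO(S^{1/(1+\gamma)})}$, which contradicts SH.

For (iii), let $n=2n_0$ and $\epsilon=1/(33n_0)$. The algorithm would solve 3SAT in time $2^{\bigO(S^{1-\gamma})}$, which again contradicts SH.

For (iv), let $D=\lceil7/\gamma\rceil$ and $n=\lceil n_0/\gamma\rceil$. The instance has polynomial size, because $D$ is a constant. We have $D/(2D+14)\geq(1-\gamma)/2$, so~\eqref{eq:size} gives
\[
(n-n_0)D\geq\frac{(1-\gamma)^2}{2}\,n\max v>\Bigl(\frac12-\gamma\Bigr)n\max v.
\]
This completes the proof of Theorem~\ref{thm:hard}.\qed

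\section{Concluding remarks}\label{sec:end}
For the benchmark $\sumv v$, our results determine the exponent of $n$ in the best polynomial-time guarantee if $\mathrm{P}\neq\mathrm{NP}$, and also the exponent of $\log n$ if SH holds. They do not settle lower-order factors. In particular, we do not know whether the factor $\log\log n$ in Corollary~\ref{cor:poly} can be removed.

For the benchmark $\max v$, and assuming $\mathrm{P}\neq\mathrm{NP}$, the best error is $\Theta(n)\max v$. The leading constant is exactly $1/2$ on instances that have an envy-free allocation. On general instances it lies between $1/2$ and $2/3$, and its value remains open.

Finally, Caragiannis and Ioannidis note that their scheme for constant $n$ extends to items with negative values. Our analysis uses non-negativity in~\eqref{eq:floor}, in Lemma~\ref{lem:stable}, and when it bounds the value of a bundle by that of a union of bundles. Whether Theorem~\ref{thm:scheme} has an analogue for mixtures of goods and chores is open.

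\begin{thebibliography}{99}
\bibitem{BDIJP} R.~Bredereck, E.~Deltl, T.~Inamdar, P.~Jain, and P.~Pandey. Envy-free allocations with individual payments. arXiv:2610.09610, 2026.
\bibitem{BDNSV} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, 2020.
\bibitem{CI} I.~Caragiannis and S.~D. Ioannidis. Computing envy-freeable allocations with limited subsidies. In \emph{WINE}, 2021. arXiv:2002.02789.
\bibitem{CCK} D.~Chakrabarty, J.~Chuzhoy, and S.~Khanna. On allocating goods to maximize fairness. In \emph{FOCS}, 2009.
\bibitem{DLWZ} S.~Dai, M.~Li, X.~Wu, and Y.~Zhang. The complexity of minimizing subsidies in envy-free house allocation. arXiv:2608.22216, 2026.
\bibitem{DGS} G.~Demange, D.~Gale, and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4), 1986.
\bibitem{DS} M.~Dupr\'e la Tour and M.~Suzuki. Subquadratic subsidies for nonnegative or nonpositive valuations. arXiv:2609.08272, 2026.
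\bibitem{EKS} T.~Ebenlendr, M.~Kr\v{c}\'al, and J.~Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. In \emph{SODA}, 2008.
\bibitem{HS} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{SAGT}, 2019.
\bibitem{JP} K.~Jansen and L.~Porkolab. Improved approximation schemes for scheduling unrelated parallel machines. \emph{Mathematics of Operations Research}, 26(2), 2001.
\bibitem{KMSTY} Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, and M.~Yokoo. Towards optimal subsidy bounds for envy-freeable allocations. In \emph{AAAI}, 2024.
\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46, 1990.
\bibitem{LSSX} B.~Li, A.~Sun, M.~Suzuki, and S.~Xing. On the subsidy of envy-free orientations in graphs. arXiv:2502.13671, 2025.
\bibitem{LMS} X.~Lu, S.~Mackenzie, and M.~Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.
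\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{SH} R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems. \emph{Mathematical Systems Theory}, 23, 1990.
\bibitem{T} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1), 1984.
\end{thebibliography}

\end{document}
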